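\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Optimal and Inadmissible Tests in Regression With
Elliptically Contoured Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent {\it Abstract:} We study the general linear hypothesis in a
regression model whose errors have an arbitrary elliptically contoured
density. The $F$ test and Hotelling's $T^2$ test are shown to be uniformly
most powerful invariant for every such density, with no condition on shape,
smoothness or moments. The only exception is the one-sample $t$ problem. The
$F$ test is always admissible.

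For multivariate hypotheses of rank two or more, normal theory breaks down at
an exact condition. If $R$ is the length of the error, Roy's test is
inadmissible if and only if $E[R^{-2}I(R>x)]$ satisfies a doubling inequality.
An explicit test is then more powerful at every alternative. Among scale
mixtures of normal laws, the same condition characterizes inadmissibility of
the Lawley--Hotelling test. In particular, both tests are inadmissible under
every multivariate Student's $t$ law.

\vspace{9pt} \noindent {\it Key words and phrases:} Admissibility, Complete
monotonicity, Elliptically contoured distribution, Generalized non-central $F$
distribution, MANOVA, Signed measure, Uniformly most powerful invariant test.
\end{quotation}

\section{Introduction}
The classical tests of a linear hypothesis keep their level when normal errors
are replaced by elliptically contoured errors. Their power changes, and so the
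optimality properties that justify them have to be examined again.

We work with the regression model with $d\geq1$ responses,
\begin{equation}\label{model}
Y=XB+V^{1/2}\be\,\Sigma^{1/2}.
\end{equation}
Here $Y$ is $n\times d$, the design $X$ is $n\times p$ of rank $p$, and
$m=n-p\geq d$. The matrices $V$ and $\Sigma$ are positive definite, with $V$
known and $\Sigma$ unknown. The error matrix $\be$ has density $g(|\be|^2)$ on
$\mathbb R^N$, where $N=nd$ and $|\cdot|$ is the Euclidean norm. We call $g$ the
generator and write $R=|\be|$. The hypothesis is $H_0:HB=h$, where $H$ is
$q\times p$ of rank $q\geq1$. The case $d=1$ is multiple regression.

Many generators can be written as
\begin{equation}\label{mix}
g(\rho)=\int_0^\infty g_\eta(\rho)\,\mathcal W(d\eta),\qquad
g_\eta(\rho)=(\eta/\pi)^{N/2}e^{-\eta\rho}.
\end{equation}
Three nested classes should be distinguished:
\begin{enumerate}
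\item[(a)] scale mixtures of normal laws, for which $\mathcal W$ is a
probability measure;
\item[(b)] signed mixtures (Chu, 1973; Srivastava and Bilodeau, 1989);
\item[(c)] all generators.
\end{enumerate}
Class (a) contains the multivariate Student's $t$ law with $\nu>0$ degrees of
freedom (d.f.), for which $g(\rho)\propto(\nu+\rho)^{-(N+\nu)/2}$.

Arashi, Saleh and Tabatabaey (2012) used class (b) to obtain the non-null law
of the $F$ statistic, a generalized non-central $F$ distribution. They compared
estimators built on this statistic and argued that the normal-theory
comparisons are robust. However, integration against a signed weight preserves
identities and need not preserve inequalities. It cannot by itself show that a
procedure remains optimal.

Under normality, the $F$ test and Hotelling's $T^2$ test are uniformly most
powerful invariant (UMPI) and admissible (Wald, 1942; Stein, 1956). The tests
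of Wilks, Pillai, Lawley--Hotelling and Roy are admissible as well (Ghosh, 1964;
Kiefer and Schwartz, 1965; Schwartz, 1967; Anderson and Takemura, 1982).

For elliptical errors, the closest work is that of Kariya and Eaton (1977) and
Kariya (1981). The former proved optimality of the two-sided $t$ test for
non-increasing convex generators. The latter proved the UMPI property for
$\min(q,d)=1$, again under a convexity assumption, in a class that also
contains some non-elliptical laws. Kariya and Sinha (1985) treated locally best
invariant tests and an essentially complete class of invariant tests; see also
Kariya and Sinha (1989).

Our purpose is to find out how much of the normal theory holds in class (c). We
show that for $\min(q,d)=1$ convexity can be dropped, except when $p=d=1$. For
$\min(q,d)\geq2$ we show that even admissibility can be lost, already in class
(a), and we determine exactly when this happens to Roy's test.

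Section 2 gives the non-null distribution theory. Section 3 treats the $F$ and
$T^2$ tests, and Section 4 compares the multivariate tests. Section 5 contains
concluding remarks. The longer proofs are collected in the Appendix.

\section{Test of Hypothesis and Non-null Distribution}
The usual orthogonal reduction puts \eqref{model} in the canonical form
\[
Y=\begin{pmatrix}Y_1\\Y_2\\Y_3\end{pmatrix}
=\begin{pmatrix}M\\ \Theta\\0\end{pmatrix}+\be\,\Sigma^{1/2},
\]
where the blocks have $q$, $p-q$ and $m$ rows. The hypothesis becomes $M=0$.
Put
\[
S=Y_3'Y_3,\quad T=Y_1'Y_1+S,\quad P=Y_1T^{-1}Y_1',\quad
s=\min(q,d),\quad k=q+m.
\]
Let $b_1>\dots>b_s$ be the non-zero eigenvalues of $P$. The problem is
invariant under translations of $Y_2$, left orthogonal transformations of $Y_1$
and of $Y_3$, and right multiplication of $Y$ by non-singular matrices. The
invariant tests are the functions of $b=(b_1,\dots,b_s)$.

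Since $b$ is scale invariant, its null law $P_0$ is the same for every $g$. Its
density on $(0,1)^s$ is (Anderson, 2003, Chapter 13)
\begin{equation}\label{null}
f(b)\propto\prod_i b_i^{(|q-d|-1)/2}(1-b_i)^{(m-d-1)/2}
\prod_{i<j}(b_i-b_j)_+ .
\end{equation}
The kernel $(x-y)_+$ is totally positive of order two, so $f$ is multivariate
totally positive of order two. Under such a density, any two coordinatewise
non-decreasing functions have non-negative covariance (Karlin and Rinott,
1980). We refer to this as \emph{association}. It also holds conditionally on
$b_1$.

The non-null law of $b$ depends on the parameters only through $M\Sigma^{-1/2}$.
For invariant tests we therefore take $\Sigma=I$ and $\Theta=0$, and write
$\lambda=|M|$. Let $\Lambda_g(b)$ be the density of this law with respect to
$P_0$.

To describe $\Lambda_g$, let $\Gamma=(\gamma_1,\dots,\gamma_s)$ be uniform on
the $q\times s$ matrices with orthonormal columns. Let $C$ be the $d\times d$
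matrix whose $i$th row is $\sqrt{b_i}\,\gamma_i'M$ for $i\leq s$ and zero for
$i>s$. Put $\ell=d^2+(p-q)d$, and let $U$ be the $d\times d$ matrix formed from
the first $d^2$ coordinates of a uniform unit vector in $\mathbb R^\ell$. Define
\[
\tau=1-\lambda^2+|C|^2,\qquad J(C,r)=E_U|\det(C+rU)|^{k-d},
\]
\[
\Psi(x)={}_1F_1(k/2;1/2;x)=E\cosh(\chi_k\sqrt{2x}).
\]

\begin{lem}\label{lr}
A version of the likelihood ratio is
\begin{equation}\label{sphere}
\begin{aligned}
\Lambda_g(b)&=E\,\Lambda^\circ(M/R;b),\\
\Lambda^\circ(M;b)&=K_0\,E_\Gamma\big[\tau^{\ell/2-1}J(C,\sqrt\tau)I(\tau>0)\big],
\end{aligned}
\end{equation}
where $K_0>0$ depends only on the dimensions. For $g=g_\eta$ this version equals
\begin{equation}\label{normal}
L(\eta;b)=e^{-\eta\lambda^2}E\prod_{i=1}^s\Psi(\eta b_iw_i^2),\qquad
w_i=\gamma_i'Mu_i .
\end{equation}
Here $(u_1,\dots,u_s)$ is independent of $\Gamma$, its law depends only on the
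dimensions, and each $u_i$ is uniform on the unit sphere of $\mathbb R^d$. In
particular, $\sum w_i^2\leq\lambda^2$ and $Ew_i^2=\lambda^2/(qd)$.
\end{lem}
The proof is in the Appendix. We use these formulas on all of $[0,1)^s$,
whether or not the coordinates are ordered.

By Bernstein's theorem, a function on $(0,\infty)$ is completely monotone (CM)
exactly when it is the Laplace transform of a non-negative measure on
$[0,\infty)$. Products and convergent non-negative mixtures of CM functions are
CM. The following elementary fact takes the place of the signed weight in
\eqref{mix}.

\begin{lem}\label{transfer}
Suppose that $E_{g_\eta}|u(R^2)|<\infty$ for all $\eta>0$. Then $u\geq0$ almost
everywhere if and only if $\eta^{-N/2}E_{g_\eta}u(R^2)$ is CM in $\eta$. In that
case $E_g\,u(R^2)\geq0$ for every generator $g$.
\end{lem}
\begin{proof}
The function in question is the Laplace transform of a positive multiple of
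$\rho^{N/2-1}u(\rho)$, and Laplace transforms are unique.
\end{proof}

For $N\geq4$, define
\begin{equation}\label{G}
G(\rho)=(N/2-1)\,E\big[R^{-2}(1-\rho/R^2)^{N/2-2}I(R^2>\rho)\big].
\end{equation}
A gamma integral shows that $G(\rho)=\eta e^{-\eta\rho}$ when $g=g_\eta$.

\begin{thm}\label{mlr}
Suppose that $pd\geq2$. For every generator $g$ and every $M$, the likelihood
ratio $\Lambda_g(b)$ is non-decreasing in each $b_i$. If $s\geq2$, the same is
true of
\[
\Lambda_g(b)-\frac{\lambda^2G(\lambda^2)}{qd}\sum_{i=1}^s b_i .
\]
\end{thm}
The proof is in the Appendix. Association gives the following consequence, by
the argument that Perlman and Olkin (1980) used for normal errors.

\begin{cor}
If $pd\geq2$, every test that is non-decreasing in each $b_i$ is unbiased under
every generator.
\end{cor}

\section{Optimality of the $F$ and $T^2$ Tests}
Let $s=1$. For $d=1$ the $F$ statistic is $mb_1/\{q(1-b_1)\}$, and for $q=1$ we
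have $T^2=mb_1/(1-b_1)$. Both tests reject when $b_1>c$. Throughout, the level
$\alpha$ is any number in $(0,1)$.

\begin{thm}\label{umpi}
Let $s=1$.
\begin{enumerate}
\item[(i)] If $pd\geq2$, the test that rejects when $b_1>c$ is UMPI under every
generator.
\item[(ii)] If $p=d=1$, then for every $n\geq2$ and every $\alpha$ there is a
generator under which this test is not UMPI.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from Theorem \ref{mlr} and the Neyman--Pearson lemma.

For (ii), formula \eqref{sphere} with $\tau=1-\lambda^2(1-b)$ gives
\[
\Lambda^\circ(M;b)\propto\tau^{-1/2}
\big\{|\lambda\sqrt b+\sqrt\tau|^{n-1}+|\lambda\sqrt b-\sqrt\tau|^{n-1}\big\}I(\tau>0).
\]
Choose $b_0\in(0,c)$ and $\lambda^2=1/(1-b_0)$, and let $R^2$ be uniform on
$(1,1+\delta)$. As $\delta\to0$, $\Lambda_g$ is at least of order
$\delta^{-1/2}$ on $(b_0,b_0+\delta)$ and stays uniformly bounded on $(c,1)$.
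For small $\delta$, the region $b>c$ is therefore not a Neyman--Pearson region.
\end{proof}

For $d=1$ the group is generated by translations, orthogonal maps and scale
changes. By the Hunt--Stein theorem (Lehmann and Romano, 2005, Section 8.5), the
maximin power over an invariant set of alternatives is then attained by an
invariant test. This gives the next result.

\begin{cor}
Let $d=1$ and $p\geq2$. For every generator and every $\lambda_0>0$, the $F$ test
maximizes the minimum power over $\{|M\Sigma^{-1/2}|\geq\lambda_0\}$ among all
level $\alpha$ tests.
\end{cor}

\begin{rem}
When $(p-q)d\geq4$, integrating out $Y_2$ already produces a convex generator,
and Theorem \ref{umpi}(i) can be deduced from Kariya (1981). That deduction is
not available for the overall $F$ test in regression, one-way analysis of
variance, the two-sample $t$ test or the one-sample $T^2$ test.
\end{rem}

A test of size $\alpha$ is \emph{admissible under $g$} if no level $\alpha$
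test, invariant or not, has at least its power at every alternative and larger
power at some alternative. The next result has no exceptional case.

\begin{thm}\label{adm}
For $d=1$, the $F$ test is admissible under every generator.
\end{thm}
The proof is in the Appendix. It does not require the null family to be
complete.

\section{Comparison of the Multivariate Tests}
The tests of Pillai, Wilks, Lawley--Hotelling and Roy reject for large values of
\[
\sum b_i,\qquad -\sum\log(1-b_i),\qquad \sum\frac{b_i}{1-b_i},\qquad b_1,
\]
respectively. Let $\kappa(x)=E[R^{-2}I(R>x)]$, and consider the condition that
for some finite $D$,
\begin{equation}\label{D}
\kappa(x)\leq D\,\kappa(2x)\qquad\text{for all }x>0 .
\end{equation}

\begin{thm}\label{roy}
Let $g$ be any generator.
\begin{enumerate}
\item[(i)] If \eqref{D} fails, all four tests are admissible under $g$.
\item[(ii)] Suppose that \eqref{D} holds and $s\geq2$. There is an
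$\varepsilon_0>0$, depending only on $D$, $\alpha$ and the dimensions, such that
for $0<\varepsilon<\varepsilon_0$ the size $\alpha$ test that rejects for large
values of
\begin{equation}\label{new}
b_1+\varepsilon(b_2+\dots+b_s)
\end{equation}
has strictly larger power than Roy's test at every alternative.
\end{enumerate}
Thus, for $s\geq2$, Roy's test is inadmissible if and only if \eqref{D} holds.
\end{thm}

\begin{thm}\label{lh}
Let $s\geq2$ and let $g$ be a scale mixture of normal laws. The
Lawley--Hotelling test is inadmissible under $g$ if and only if \eqref{D}
holds. In that case an invariant test of the same size has strictly larger
power at every alternative.
\end{thm}
Both theorems are proved in the Appendix.

Condition \eqref{D} bounds $\kappa(x)$ below by a negative power of $x$ for large
$x$. It therefore fails when $R$ has moments of all orders. For Student's law
with $N>2$, $\kappa(0)$ is finite and $\kappa(x)$ is asymptotic to a multiple of
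$x^{-\nu-2}$, so \eqref{D} holds.

\begin{cor}
Let $s\geq2$. Under multivariate Student's $t$ errors with any $\nu>0$, the Roy
and Lawley--Hotelling tests are inadmissible at every level. Under any
elliptical density with moments of all orders, they are admissible at every
level.
\end{cor}

The four tests do not all share this defect. The last proof in the Appendix
gives the following.

\begin{thm}\label{wilks}
Suppose that the errors follow Student's law with $\nu>p$, and that $m>d$. Then
Wilks' test is a proper Bayes test and is admissible.
\end{thm}

\section{Concluding Remarks}
For hypotheses of rank one, the UMPI property of the classical test follows
from elliptical symmetry alone once $pd\geq2$. Knowledge of $g$ cannot produce a
better invariant test. In the setting of Arashi, Saleh and Tabatabaey (2012),
where $q<p$, the generalized non-central $F$ distribution always has a monotone
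likelihood ratio with respect to the central one.

For higher rank, admissibility separates tests that normal theory does not
separate. The dominating tests of Section 4 are invariant, so their size is
exactly $\alpha$ under every generator.

The results concern a jointly elliptical error matrix, and do not cover
independent Student rows. We have not quantified the gains in power, which may
be small, and the improvement in Theorem \ref{lh} is not explicit. Two questions
remain open under \eqref{D} when $d\geq2$. One is the status of the
Lawley--Hotelling test outside class (a). The other is admissibility, among all
tests, of the $T^2$, Pillai and Wilks tests beyond Theorem \ref{wilks}.

\section{Appendix}
The letter $K$ denotes a positive constant that may change from line to line.

\medskip\noindent\textbf{Proof of Lemma \ref{lr}}\\
Let $Y$ have independent standard normal entries. Then $Y_2$, $T$ and
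$Y_1T^{-1/2}$ are independent, and $T$ is Wishart with $k$ d.f. The matrix
$Y_1T^{-1/2}$ has singular values $\sqrt{b_i}$, and its law is orthogonally
invariant on both sides. Hence we may write
\[
Y_1=\sum_{i\leq s}\sqrt{b_i}\,\gamma_ia_i',\qquad T=A'A,
\]
where $a_i'$ are the rows of $A=OT^{1/2}$ and $O$ is an independent Haar
orthogonal matrix. The variables $b,\Gamma,A,Y_2$ are independent, and $A$ has
density proportional to $|\det A|^{k-d}e^{-|A|^2/2}$.

Divide the elliptical density of $Y$ by the standard normal density, and take
the conditional expectation given $b$. Since $\tr M'Y_1=\tr C'A$, we obtain
\begin{equation}\label{int}
\Lambda_g(b)=K\,E_\Gamma\iint|\det A|^{k-d}\,
g\big(|A-C|^2+|z|^2+\lambda^2-|C|^2\big)\,dA\,dz ,
\end{equation}
with $z\in\mathbb R^{(p-q)d}$. Use polar coordinates for
$(A-C,z)\in\mathbb R^\ell$, and take the argument $\rho$ of $g$ as the radial
variable. The function $J$ is homogeneous of degree $d(k-d)=N-\ell$, and $R^2$
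has density proportional to $\rho^{N/2-1}g(\rho)$. This gives \eqref{sphere}.

For $g=g_\eta$, rescaling in \eqref{int} gives
\[
L(\eta;b)=e^{-\eta\lambda^2}E\exp\Big(\sum_i\sqrt{2\eta b_i}\,\gamma_i'Ma_i\Big).
\]
Write $a_i=r_iu_i$ with $|u_i|=1$. The density of $A$ shows that the $r_i$ are
independent $\chi_k$ variables, independent of the $u_i$. It also shows that the
law of the $u_i$ is unchanged by separate sign changes and by a common rotation.
Averaging over the signs and the $r_i$ gives \eqref{normal}. \hfill$\Box$

\medskip
The proof of Theorem \ref{mlr} rests on the following lemma.

\begin{lem}\label{cm}
Let $\mu_a(\eta,x)=E|x+Z/\sqrt{2\eta}|^a$, where $Z$ is standard normal, $x\geq0$
and $a\geq0$ is an integer. Then $\mu_a$ and $\eta^{-1}\partial_x\mu_a$ are CM in
$\eta$. If $a\geq2$, so is $\mu_a(\eta,x)-\mu_a(\eta,0)$.
\end{lem}
\begin{proof}
The case $a=0$ is trivial. For $a=1$ we have $\mu_1\geq0$ and
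\[
-\partial_\eta\mu_1=\frac{e^{-\eta x^2}}{2\sqrt\pi\,\eta^{3/2}},\qquad
\eta^{-1}\partial_x\mu_1=\frac2{\sqrt{\pi\eta}}\int_0^xe^{-\eta y^2}dy .
\]
For $a\geq2$ we have $\partial_x^2\mu_a=a(a-1)\mu_{a-2}$,
$\partial_x\mu_a(\eta,0)=0$ and $\mu_a(\eta,0)=K\eta^{-a/2}$. Integrate twice in
$x$ and use induction.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{mlr}}\\
Let $Z_j$ be standard normal in $\mathbb R^j$ and let $e_1$ be a unit vector. The
Poisson expansion of the non-central chi-square law gives
\begin{equation}\label{mom}
E\big|xe_1+Z_j/\sqrt{2\eta}\big|^a=K\eta^{-a/2}e^{-\eta x^2}\,
{}_1F_1\big((a+j)/2;\,j/2;\,\eta x^2\big).
\end{equation}
Thus $\psi(\eta,x)=\eta^{-(k-1)/2}e^{-\eta x^2}\Psi(\eta x^2)$ is a positive
multiple of $\mu_{k-1}(\eta,x)$.

Put $x_i=\sqrt{b_i}\,|w_i|$ for $i\leq s$ and $x_i=0$ for $s<i\leq d$. Let
$v=\lambda^2-\sum x_i^2\geq0$ and $r=d(p-q+1)/2$. By \eqref{normal},
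\[
\eta^{-N/2}L(\eta;b)=E\Big[\eta^{-r}e^{-\eta v}\prod_{j=1}^d\psi(\eta,x_j)\Big].
\]
The derivative of the bracket with respect to $x_i$ is
\begin{equation}\label{der}
\eta^{1-r}e^{-\eta v}\big\{2x_i\psi(\eta,x_i)+\eta^{-1}\partial_x\psi(\eta,x_i)\big\}
\prod_{j\neq i}\psi(\eta,x_j).
\end{equation}
Let $b^+$ be obtained from $b$ by increasing the $i$th coordinate.

\emph{The case $r\geq1$.} By Lemma \ref{cm}, \eqref{der} is CM. Integrating in
$x_i$ and taking expectations shows that $\eta^{-N/2}\{L(\eta;b^+)-L(\eta;b)\}$ is
CM. Apply Lemma \ref{transfer} to
\[
u(\rho)=\Lambda^\circ(M/\sqrt\rho;b^+)-\Lambda^\circ(M/\sqrt\rho;b).
\]
This gives $\Lambda_g(b^+)\geq\Lambda_g(b)$.

\emph{The case $r<1$.} Here $d=1$ and $p=q\geq2$. Formula \eqref{normal} becomes
$L=e^{-\eta\lambda^2}{}_1F_1(n/2;q/2;\eta x^2)$, with $x=\lambda\sqrt b$. If $\xi$
is uniform on the unit sphere of $\mathbb R^q$, then $|y|^m=K\,E|\xi'y|^m$ for all
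$y\in\mathbb R^q$. So \eqref{mom}, with $j=q$ and $a=m$, gives
\[
\eta^{-n/2}L=K\eta^{-q/2}e^{-\eta(\lambda^2-x^2)}E\,\mu_m(\eta,x|\xi_1|).
\]
Its derivative with respect to $x$ is
\[
K\eta^{1-q/2}e^{-\eta(\lambda^2-x^2)}
E\big[2x\,\mu_m(\eta,x|\xi_1|)+|\xi_1|\,\eta^{-1}(\partial_x\mu_m)(\eta,x|\xi_1|)\big].
\]
This is CM because $q\geq2$, and we conclude as before.

\emph{The second assertion.} Let $s\geq2$, so that $r\geq1$, $k\geq4$ and
$N\geq4$. Write $F_1\succeq F_2$ when $F_1-F_2$ is CM. Such relations between CM
functions may be multiplied. Lemma \ref{cm} gives
$\psi(\eta,x)\succeq\eta^{-(k-1)/2}$. Hence
\[
\text{\eqref{der}}\;\succeq\;2x_i\,\eta^{1-N/2}e^{-\eta v}
\;\succeq\;2x_i\,\eta^{1-N/2}e^{-\eta\lambda^2},
\]
the last difference being $2x_i\eta^{2-N/2}\int_v^{\lambda^2}e^{-\eta y}dy$.
Integrating and taking expectations, we find that
\[
\eta^{-N/2}\Big\{L(\eta;b^+)-L(\eta;b)-(b_i^+-b_i)\frac{\lambda^2}{qd}\,
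\eta e^{-\eta\lambda^2}\Big\}
\]
is CM. Since $\eta e^{-\eta\lambda^2}$ is the value under $g_\eta$ of the
expectation $G(\lambda^2)$ in \eqref{G}, Lemma \ref{transfer} completes the proof.
\hfill$\Box$

\medskip
The admissibility proofs use the following reduction to tests that are similar
under normality. For tests $\phi$ and $\phi_0$, let $\Delta_\phi(M,\Theta,\Sigma)$
be the expectation of $\phi-\phi_0$ when $\be$ is standard normal.

\begin{lem}\label{red}
Let $\phi_0$ be a non-randomized invariant test that is inadmissible under $g$.
Then there is a test $\bar\phi$, differing from $\phi_0$ on a set of positive
Lebesgue measure, such that for all $M,\Theta,\Sigma$,
\begin{equation}\label{sim}
\Delta_{\bar\phi}(0,\Theta,\Sigma)=0,\qquad
E\,\Delta_{\bar\phi}(M,\Theta,R^2\Sigma)\geq0 .
\end{equation}
\end{lem}
\begin{proof}
Let $\phi$ dominate $\phi_0$ under $g$. If $\be$ is multiplied by an independent
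$\chi_N$ variable, the product is distributed as $R$ times an independent standard
normal matrix. Hence $E\Delta_\phi(M,\Theta,R^2\Sigma)$ is non-negative for
$M\neq0$ and non-positive for $M=0$. By continuity it vanishes at $M=0$.

Fix $\Sigma$ and put $f_\Theta(u)=\Delta_\phi(0,\Theta,e^{2u}\Sigma)$. Then
$Ef_\Theta(u+\log R)=0$ for all real $u$. Choose $\delta>0$ so that the
characteristic function of $\log R$ has no zero in $[-2\delta,2\delta]$. By
Wiener's lemma (Katznelson, 2004, Chapter VIII), every integrable function whose
Fourier transform is supported in this interval is the convolution of the density
of $\log R$ with an integrable function. Its integral against $f_\Theta$ is
therefore zero.

The Fej\'er density $j(u)=(1-\cos\delta u)/(\pi\delta u^2)$ has Fourier transform
supported in $[-\delta,\delta]$. It follows that
\begin{equation}\label{gap}
\int f_\Theta(u)j(u)e^{iyu}du=0,\qquad |y|\leq\delta .
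\end{equation}
The total variation bound for two normal laws with equal covariance gives
$|f_\Theta(u)-f_0(u)|\leq K\min(1,e^{-u})$. Hence
\[
z\mapsto\int\{f_\Theta(u)-f_0(u)\}j(u)e^{zu}du
\]
is continuous on the strip $0\leq\operatorname{Re}z\leq1$ and holomorphic inside
it. By \eqref{gap} it vanishes on a boundary segment. By the reflection principle
it vanishes identically. Thus $f_\Theta=f_0$ for every $\Theta$.

Now define $\bar\phi(Y)=\int\phi(e^uY)j(u)du$. Since $\phi_0$ is scale invariant,
\[
\Delta_{\bar\phi}(M,\Theta,\Sigma)=\int\Delta_\phi(e^uM,e^u\Theta,e^{2u}\Sigma)j(u)du .
\]
This gives the inequality in \eqref{sim}. At $M=0$ the right side is
$\int f_0\,j\,du$, which is zero by \eqref{gap}.

Finally, $\phi_0$ takes only the values 0 and 1, so
$|\bar\phi-\phi_0|(Y)=\int|\phi-\phi_0|(e^uY)j(u)du$. This is positive on a set of
positive measure.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{adm}}\\
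Suppose that $\phi_0=I(b_1>c)$ is inadmissible, and take $\bar\phi$ from Lemma
\ref{red}. We can now follow Wald (1942). Under the normal null model, $(Y_2,T)$
is complete and sufficient. Hence $E_0[\bar\phi-\phi_0\mid Y_2,T]=0$.

Average the normal likelihood ratio over the sphere $|M|=1$. The result is
$a(b_1T)$, where $a$ is strictly increasing and depends on $\Sigma$. The
corresponding average of $\Delta_{\bar\phi}(M,0,\Sigma)$ is
\[
E_0\big[(\bar\phi-\phi_0)\{a(b_1T)-a(cT)\}\big].
\]
The integrand is non-positive, and it is negative on a set of positive measure.
The average is therefore negative for every $\Sigma$, which contradicts
\eqref{sim}. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{roy}(i)}\\
Let $\phi_0$ be one of the four tests, with acceptance region $\mathcal A$ and
critical value $c$. We suppose that it is inadmissible and derive \eqref{D}. The
first two steps adapt the method of Stein (1956), in the geometric form given by
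Anderson and Takemura (1982).

\emph{Step 1: separation.} Take $\bar\phi$ from Lemma \ref{red}. It has the same
normal size as $\phi_0$ and differs from it. So $\{\bar\phi<1\}\setminus\mathcal A$
has positive measure. Choose a Lebesgue density point $Y^\circ$ belonging to this
set, with roots $b_i^\circ\in(0,1)$. The group preserves \eqref{sim}. We may thus
assume that $T^\circ=I$, that $Y_2^\circ=0$, and that $Y_1^\circ$ has entries
$\sqrt{b_i^\circ}$ at $(i,i)$ and zeros elsewhere.

There are $\omega_1,\dots,\omega_s>0$ such that
\begin{equation}\label{sep}
\sup_{\mathcal A}\sum_{i\leq s}\omega_iP_{ii}<\sum_{i\leq s}\omega_ib_i^\circ .
\end{equation}
For Roy's test, use $P_{11}\leq b_1$, and take $\omega_1=1$ and the other weights
small. The other statistics have the form $\sum t(b_i)$, with $t$ convex, $t'>0$
and $t(0)=0$. On $\mathcal A$, Jensen's inequality gives
$\sum_{i\leq s}t(P_{ii})\leq\tr t(P)\leq c$. With $\omega_i=t'(b_i^\circ)$,
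convexity then gives
\[
\sum\omega_i(P_{ii}-b_i^\circ)\leq c-\sum t(b_i^\circ)<0 .
\]

\emph{Step 2: distant alternatives.} Let $M$ have entries $1/\sqrt{b_i^\circ}$ at
$(i,i)$ and zeros elsewhere. Let $\Theta=0$ and
\[
\Sigma^{-1}=\operatorname{diag}(\omega_1b_1^\circ,\dots,\omega_sb_s^\circ,\delta,\dots,\delta).
\]
Put $Q(Y)=\tr\Sigma^{-1}\{(Y_1-M)'(Y_1-M)+Y_2'Y_2+S\}$. The matrix $P$ is the upper
left block of the projection on the column space of $(Y_1',Y_3')'$. For $i\leq s$,
the squared distance from the $i$th column of $(M',0)'$ to that space is therefore
$(1-P_{ii})/b_i^\circ$. Hence
\[
Q(Y)\geq\sum\omega_i(1-P_{ii}),\qquad
Q(Y^\circ)=\sum\omega_i(1-b_i^\circ)+(d-s)\delta .
\]
By \eqref{sep}, for small $\delta$ there is an $a$ with
$Q(Y^\circ)<a<a'=\inf_{\mathcal A}Q$.

Define the continuous function
\[
\Delta(\eta)=\tfrac12\big\{\Delta_{\bar\phi}(M,0,\Sigma/(2\eta))
+\Delta_{\bar\phi}(-M,0,\Sigma/(2\eta))\big\}.
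\]
At both parameter points, $\phi_0$ accepts with probability at most
$\Pr(\chi_N^2\geq2a'\eta)$. At the first, $\bar\phi$ accepts with probability at
least $K\eta^{N/2}e^{-a\eta}$. So there is an $\eta_0$ with $\Delta(\eta)<0$ for
all $\eta\geq\eta_0$.

\emph{Step 3: the doubling inequality.} Let $\lambda=|M\Sigma^{-1/2}|$. By the
equality in \eqref{sim},
\[
|\Delta(\eta)|\leq E\big|e^{-\eta\lambda^2}\cosh(\sqrt{2\eta}\,\lambda Z)-1\big|
=O(\eta)\qquad(\eta\to0),
\]
where $Z$ is standard normal. Hence there are $K_1,K_2>0$ such that, for all
$\eta>0$,
\[
\Delta(\eta)\leq K_1\eta\,I(\eta<\eta_0)-K_2\eta\,I(\eta_0\leq\eta<4\eta_0).
\]
Substitute $\eta=\eta_0x^2/R^2$ and take expectations. The inequality in
\eqref{sim} gives
\[
0\leq K_1\kappa(x)-K_2\{\kappa(x/2)-\kappa(x)\}\qquad\text{for all }x>0 .
\]
This is \eqref{D} with $D=1+K_1/K_2$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{roy}(ii)}\\
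Let $\phi_0=I(b_1>c)$ and fix $b^*\in(c,1)$. For $M\neq0$ put
$\zeta=\lambda^2\kappa(\lambda)$, which is positive by \eqref{D}. In this proof,
constants and remainder estimates depend only on $D$, $\alpha$ and the dimensions.

\emph{Step 1: bounds that are uniform in $M$.} From \eqref{G},
\begin{equation}\label{comp}
K^{-1}\kappa(2\lambda)\leq G(\lambda^2)\leq K\kappa(\lambda).
\end{equation}
Theorem \ref{mlr} and \eqref{D} therefore give a $K_3>0$ such that
\begin{equation}\label{low}
\Lambda_g(b)-K_3\zeta\sum b_i\quad\text{is non-decreasing in each }b_i .
\end{equation}
We also claim that
\begin{equation}\label{up}
|\Lambda_g(b)-\Lambda_g(\hat b)|\leq K\zeta\sum_i\big|b_i^{1/2}-\hat b_i^{1/2}\big|,
\qquad b,\hat b\in[0,b^*]^s .
\end{equation}

On this cube $|C|^2\leq b^*\lambda^2$. Thus $\Lambda^\circ$ vanishes unless
$\lambda^2(1-b^*)<1$, and we may restrict attention to bounded $\lambda$. Since
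$k-d\geq q\geq2$, the function $J(C,r)$ is twice continuously differentiable. It is
even in $C$ and even in $r$. So $|\nabla_CJ|\leq K|C|$ and
$|\partial_rJ|\leq K|r|$ on bounded sets.

As $\ell\geq4$, the bracket in \eqref{sphere} is then Lipschitz in $\tau$, and its
gradient in $C$ is $O(|C|)=O(\lambda)$. The derivatives of $C$ and $\tau$ with
respect to $\sqrt{b_i}$ are bounded by $\lambda$ and $2\lambda^2$. Hence
$\Lambda^\circ$ is Lipschitz in each $\sqrt{b_i}$, with constant
$K\lambda^2I\{\lambda^2(1-b^*)<1\}$. Replacing $M$ by $M/R$ and averaging gives the
constant $K\lambda^2\kappa(\lambda\sqrt{1-b^*})$. By \eqref{D}, this proves
\eqref{up}.

\emph{Step 2: the change in the test.} Write $b=(b_1,\tilde b)$ and
$t=b_2+\dots+b_s$. The size $\alpha$ test based on \eqref{new} is
$\phi_\varepsilon=I(b_1+\varepsilon t>c+\varepsilon t_\varepsilon)$ for some
$t_\varepsilon\in[0,s]$. It agrees with $\phi_0$ unless
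$|b_1-c|\leq s\varepsilon$.

For $b_1$ near $c$, the density \eqref{null} is continuous in $b_1$ and is bounded
by $K\prod_{i\geq2}b_i^{-1/2}$. By dominated convergence,
\begin{equation}\label{slab}
\frac1\varepsilon\int(\phi_\varepsilon-\phi_0)f\,db_1
=\frac1\varepsilon\int_{c-\varepsilon(t-t_\varepsilon)}^cf(b_1,\tilde b)\,db_1
=(t-t_\varepsilon)f(c,\tilde b)+r_\varepsilon(\tilde b),
\end{equation}
where $\int|r_\varepsilon|\,d\tilde b\to0$ as $\varepsilon\to0$. The two tests have
the same size, so \eqref{slab} integrates to zero. Hence
$t_\varepsilon\to t_0=E_0[t\mid b_1=c]$.

\emph{Step 3: the change in power.} Put
$\Lambda^*(\tilde b)=\Lambda_g(c,\tilde b)-\Lambda_g(c,0)$. On the set where the
tests differ, \eqref{up} gives
\[
|\Lambda^*(\tilde b)|\leq K\zeta,\qquad
|\Lambda_g(b)-\Lambda_g(c,\tilde b)|\leq K\zeta\varepsilon .
\]
This set has $P_0$-probability $O(\varepsilon)$, and a constant integrates to zero
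against $\phi_\varepsilon-\phi_0$. So, uniformly in $M$,
\[
\frac1\varepsilon\int(\phi_\varepsilon-\phi_0)\Lambda_g\,dP_0
=\int(t-t_0)\Lambda^*(\tilde b)f(c,\tilde b)\,d\tilde b+\zeta\,o(1).
\]
By \eqref{low}, $\Lambda^*-K_3\zeta t$ is non-decreasing in each coordinate. By
association, its conditional covariance with $t$ given $b_1=c$ is non-negative. The
right side is therefore at least
\[
\zeta\Big\{K_3\int(t-t_0)^2f(c,\tilde b)\,d\tilde b+o(1)\Big\}.
\]
For small $\varepsilon$ this is positive for all $M\neq0$ simultaneously.
\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{lh}}\\
If \eqref{D} fails, Theorem \ref{roy}(i) applies. Assume \eqref{D}, and let
$\phi_0$ be the Lawley--Hotelling test with critical value $c$. The normalization
of the likelihood ratio below is in the spirit of the complete class theorems of
Marden and Perlman (1980) and Brown and Marden (1989).

\emph{Step 1: a compact family of priors.} For $x>0$ and $|M_0|=1$, put
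\[
\Phi(x,M_0;b)=\frac1x\Big\{E\prod_i\Psi(xb_iw_i^2)-1\Big\},\qquad w_i=\gamma_i'M_0u_i .
\]
At $x=0$ use the limit $k\sum b_i/(qd)$. For a probability measure $\Pi$ on pairs
$(x,M_0)$, write $\Phi_\Pi=\int\Phi\,d\Pi$.

In class (a) we have $G(\rho)=\int\eta e^{-\eta\rho}\mathcal W(d\eta)$. By
\eqref{normal},
\begin{equation}\label{prior}
\Lambda_g(b)-\Lambda_g(0)=\lambda^2G(\lambda^2)\,\Phi_{\Pi_M}(b).
\end{equation}
Here $\Pi_M$ is the law of $(\eta\lambda^2,M/\lambda)$ when $\eta$ has law
$\eta e^{-\eta\lambda^2}\mathcal W(d\eta)/G(\lambda^2)$. By \eqref{D} and
\eqref{comp}, for each $a\in(0,1)$ there is a finite $K(a)$, free of $M$, with
\[
\int e^{ax}d\Pi_M=G\big((1-a)\lambda^2\big)/G(\lambda^2)\leq K(a).
\]
Let $\mathcal K$ be the set of all probability measures $\Pi$ with
$\int e^{ax}d\Pi\leq K(a)$ for every $a\in(0,1)$. It is convex and weakly compact,
and it contains every $\Pi_M$.

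For complex $y$ we have $|\Psi(y)|\leq\Psi((\operatorname{Re}\sqrt y)^2)$. For
$y\geq0$ and $\delta>0$ we have $\Psi(y)\leq K_\delta e^{(1+\delta)y}$. Also
$\sum w_i^2\leq1$. Consider the open set
\[
\{b\in\mathbb C^s:\ \max_i(\operatorname{Re}\sqrt{b_i})^2<1\}\supset(-\infty,1)^s .
\]
On each of its compact subsets, these bounds give $|\Phi|\leq Ke^{ax}$ for some
$a<1$. Hence, for $\Pi\in\mathcal K$, the function $\Phi_\Pi$ is real analytic on
$(-\infty,1)^s$. It is locally bounded uniformly in $\Pi$. By uniform
integrability, $\Phi_\Pi(b)$ is continuous in $\Pi$ for each $b$.

\emph{Step 2: no $\Phi_\Pi$ is constant on the boundary of the test.} For
$y<c/(c+2)$, define $b(y)=(\beta(y),y,0,\dots,0)$ by
\[
\frac{\beta(y)}{1-\beta(y)}+\frac y{1-y}=c .
\]
Then $\beta$ is analytic and $0<\beta(y)<\bar\beta=(c+1)/(c+2)$. For $y\geq0$, the
point $b(y)$ lies on the common boundary of the acceptance and rejection regions.

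Suppose that $\Phi_\Pi(b(y))$ is constant for $0\leq y<c/(c+2)$. The constant is
positive, since $\Phi(x,M_0;b(0))>0$. By analyticity, $\Phi_\Pi(b(y))$ has the same
value for all $y<0$.

For $y<0$, however,
\[
\Psi(xyw_2^2)=E\big[\cos(\chi_kw_2\sqrt{2x|y|})\mid w_2\big].
\]
This has modulus at most one. When $x>0$ it tends to zero as $y\to-\infty$, by the
Riemann--Lebesgue lemma and because $w_2\neq0$ almost surely. Therefore
$\Phi(x,M_0;b(y))$ is bounded above by the $\Pi$-integrable function
$\Phi(x,M_0;(\bar\beta,0,\dots,0))$. It tends to $-1/x$ for $x>0$ and to $-\infty$
for $x=0$. Fatou's lemma gives $\limsup_{y\to-\infty}\Phi_\Pi(b(y))<0$, a
contradiction.

\emph{Step 3: one test for all alternatives.} Fix $b^*\in(c/(c+1),1)$. Let
$\mathcal T$ be the set of invariant size $\alpha$ tests that equal one when
$b_1>b^*$. It contains $\phi_0$, and it is convex and weak-star compact in
$L^\infty(P_0)$. The function
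\[
\mathcal V(\phi,\Pi)=\int(\phi-\phi_0)\Phi_\Pi\,dP_0
\]
is affine and continuous in each argument on $\mathcal T\times\mathcal K$.

Fix $\Pi$. By Step 2, $\Phi_\Pi$ takes different values at two boundary points.
Move a small set near the point with the larger value into the rejection region.
Move a set of equal $P_0$-probability near the other point out of it. This shows
that $\max_\phi\mathcal V(\phi,\Pi)>0$.

This maximum is lower semicontinuous in $\Pi$, so its minimum over $\mathcal K$ is
attained and is positive. The minimax theorem for separately continuous affine
functions on compact convex sets (Sion, 1958) gives a $\phi\in\mathcal T$ with
$\mathcal V(\phi,\Pi)>0$ for all $\Pi\in\mathcal K$. By \eqref{prior}, $\phi$ has
strictly larger power than $\phi_0$ at every $M\neq0$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{wilks}}\\
We modify the priors of Kiefer and Schwartz (1965) by letting the scale depend on
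the mean. Let $\xi\in\mathbb R^d$, $z=(z_1,z_2)\in\mathbb R^q\times\mathbb R^{p-q}$
and $a=1+|\xi|^2$. Set $\Sigma^{-1}=t(I+\xi\xi')$ and $\Theta=z_2\xi'/a$, with
\begin{align*}
M&=z_1\xi'/a, & \nu/t&=1+|z|^2/a &&\text{under the alternative},\\
M&=0, & \nu/t&=1+|z_1|^2+|z_2|^2/a &&\text{under }H_0 .
\end{align*}
In both cases use the measure $t^{\nu/2}a^{-n/2}d\xi\,dz$. Since $\nu>p$, the first
measure has mass $K\int a^{-m/2}d\xi$, which is finite because $m>d$. The second has
smaller mass.

Completing squares, the two marginal densities of $Y$ are proportional to
\begin{align*}
&\iint\big\{1+|Y|^2+\xi'S\xi+|Y_1\xi-z_1|^2+|Y_2\xi-z_2|^2\big\}^{-(N+\nu)/2}dz\,d\xi,\\
&\iint\big\{1+|Y|^2+\xi'T\xi+|z_1|^2+|Y_2\xi-z_2|^2\big\}^{-(N+\nu)/2}dz\,d\xi .
\end{align*}
After a translation of $z$ and a linear change of $\xi$, their ratio is seen to be
\[
(\det T/\det S)^{1/2}=\prod_i(1-b_i)^{-1/2}.
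\]
With a suitable prior weight on $H_0$, Wilks' test is thus the almost everywhere
unique Bayes test. Hence it is admissible. \hfill$\Box$

\section*{References}
\def\rf{\par\smallskip\noindent\hangindent 25pt}

\rf Anderson, T. W. (2003). {\em An Introduction to Multivariate Statistical
Analysis}, 3rd ed., John Wiley, New York.

\rf Anderson, T. W. and Takemura, A. (1982). A new proof of admissibility of tests
in the multivariate analysis of variance, {\em J. Mult. Anal.}, {\bf12}, 457--468.

\rf Arashi, M., Saleh, A. K. Md. E. and Tabatabaey, S. M. M. (2012). Regression
model with elliptically contoured errors, arXiv:1203.4427.

\rf Brown, L. D. and Marden, J. I. (1989). Complete class results for hypothesis
testing problems with simple null hypotheses, {\em Ann. Statist.}, {\bf17},
209--235.

\rf Chu, K. C. (1973). Estimation and decision for linear systems with elliptical
random processes, {\em IEEE Trans. Autom. Cont.}, {\bf18}, 499--505.

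\rf Ghosh, M. N. (1964). On the admissibility of some tests of MANOVA, {\em Ann.
Math. Statist.}, {\bf35}, 789--794.

\rf Kariya, T. (1981). Robustness of multivariate tests, {\em Ann. Statist.},
{\bf9}, 1267--1275.

\rf Kariya, T. and Eaton, M. L. (1977). Robust tests for spherical symmetry,
{\em Ann. Statist.}, {\bf5}, 206--215.

\rf Kariya, T. and Sinha, B. K. (1985). Nonnull and optimality robustness of some
tests, {\em Ann. Statist.}, {\bf13}, 1182--1197.

\rf Kariya, T. and Sinha, B. K. (1989). {\em Robustness of Statistical Tests},
Academic Press, Boston.

\rf Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related
correlation inequalities I, {\em J. Mult. Anal.}, {\bf10}, 467--498.

\rf Katznelson, Y. (2004). {\em An Introduction to Harmonic Analysis}, 3rd ed.,
Cambridge University Press.

\rf Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-,
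$R^2$-, and other fully invariant tests for classical multivariate normal problems,
{\em Ann. Math. Statist.}, {\bf36}, 747--770.

\rf Lehmann, E. L. and Romano, J. P. (2005). {\em Testing Statistical Hypotheses},
3rd ed., Springer, New York.

\rf Marden, J. and Perlman, M. D. (1980). Invariant tests for means with
covariates, {\em Ann. Statist.}, {\bf8}, 25--63.

\rf Perlman, M. D. and Olkin, I. (1980). Unbiasedness of invariant tests for MANOVA
and other multivariate problems, {\em Ann. Statist.}, {\bf8}, 1326--1341.

\rf Schwartz, R. (1967). Admissible tests in multivariate analysis of variance,
{\em Ann. Math. Statist.}, {\bf38}, 698--710.

\rf Sion, M. (1958). On general minimax theorems, {\em Pacific J. Math.}, {\bf8},
171--176.

\rf Srivastava, M. S. and Bilodeau, M. (1989). Stein estimation under elliptical
distributions, {\em J. Mult. Anal.}, {\bf28}, 247--259.

\rf Stein, C. (1956). The admissibility of Hotelling's $T^2$-test, {\em Ann. Math.
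Statist.}, {\bf27}, 616--623.

\rf Wald, A. (1942). On the power function of the analysis of variance test,
{\em Ann. Math. Statist.}, {\bf13}, 434--439.

\end{document}
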